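\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cLham}{\mathcal{L}_{\rm ham}}
\newcommand{\cLFD}{\mathcal{L}_{\rm FD}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
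\newcommand{\dt}{\Delta t}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The price of removing the mini-batching bias with a thermostat:\\ a threshold given by the Lov\'asz number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mini-batching adds to Langevin-type samplers a noise of unknown covariance, which biases the sampled posterior. Adaptive Langevin dynamics and its extensions cancel the part of this covariance that lies in a chosen linear space. We determine what such a cancellation costs. Consider parameter-dependent covariances in dimension~$d$ whose sparsity pattern is a graph~$G$, and let~$\Lambda_G$ be the Lov\'asz number of the complement of~$G$. We prove that no thermostat, whatever its auxiliary variables and feedback law, removes the first order bias unless its relaxation time is at least of order~$\sqrt{\Lambda_G}$. This holds up to an additive~$\log d$ in~$\Lambda_G$, which is absent for block, band and full patterns. Conversely, we construct a thermostat with a relaxation time of this order and an arbitrarily small bias. It uses $d$~auxiliary bits and no basis functions. For unstructured covariances the outcome is all or nothing: the best worst-case bias at relaxation time~$T$ is of order~$1/T$, as for standard Langevin dynamics, until~$T$ reaches the order~$\sqrt d$, where it drops to zero.
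\end{abstract}

\section{Introduction}

Sampling a Bayesian posterior~$\pi$ on~$\R^d$ with Langevin dynamics requires the gradient of the log-likelihood at every time step. For large data sets, this gradient is estimated from a mini-batch of $n$~data points~\cite{WT11}. The estimator has a covariance~$\eps(n)\Sigma(\theta)$, where the scalar~$\eps(n)$ is explicit, while the matrix~$\Sigma(\theta)$ is unknown and varies with the parameter~$\theta$. The resulting noise heats the system. For a time step~$\dt$, it biases the sampled measure by an amount of order~$\eps(n)\dt$; see~\cite{VZT16,SS}.

One remedy is to couple the momenta to a thermostat which evacuates the extra heat without being told what~$\Sigma$ is. The main example is Adaptive Langevin dynamics (AdL), in which the friction follows a feedback law~\cite{JL11,Ding14}. Sekkat and Stoltz~\cite{SS} bounded its bias, at dominant order, by a multiple of
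\begin{equation}
\label{eq:SS}
\eps(n)\dt \min_{S \in \mathscr S} \|\Sigma - S\|_{L^2(\pi)},
\end{equation}
where~$\mathscr S$ is the space in which the friction lives. This space consists of constant scalar, diagonal or full matrices for AdL, and of matrices expanded on a finite basis of functions for the extended dynamics (eAdL) proposed in~\cite{SS}. The projection error decreases as~$\mathscr S$ grows. The prefactor, however, is the norm of a resolvent, which is assumed to be finite and whose dependence on~$\mathscr S$ is not estimated. The concluding section of~\cite{SS} singles out the choice of~$\mathscr S$ as a key issue, and suggests exploiting the structure of~$\Sigma$, for instance a low rank.

Quantitative convergence rates are available for AdL with a scalar friction and a constant isotropic noise~\cite{LSS20,Delande24,BLW24}. There is also a lower bound on the relaxation time of all second order lifts of a reversible diffusion~\cite{EL24}, but it depends only on the Poincar\'e constant of~$\pi$ and not on the noise to be corrected. The closest negative result we know of is~\cite{Sommer26}, which shows that one particular dynamics, the microcanonical one, tolerates isotropic noise and is biased by anisotropic noise. None of these works excludes that a better thermostat corrects a large space~$\mathscr S$ at no cost in convergence speed.

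A second family of methods processes the stochastic gradients nonlinearly, for instance by estimating their covariance~\cite{VZT16,Shang15,MW18,Ye26} or by using them in jump rates~\cite{BFR19}. A second order bias is proved for such a scheme in~\cite{Ye26}. These methods are outside the scope of our work. We consider dynamics in which, as in~\cite{SS}, the stochastic gradient is simply added to the momentum.

Our contribution is to determine how far~\eqref{eq:SS} can be improved within this whole class, when the structure of~$\Sigma$ is a sparsity pattern described by a graph~$G$. Denote by~$\cB_G^\star(T)$ the infimum, over all thermostats with relaxation time at most~$T$, of the worst first order bias caused by a covariance of unit norm with this pattern. We prove that
\begin{equation}
\label{eq:main}
\frac cT \leq \cB_G^\star(T) \leq \frac CT \quad \text{for } C \leq T \leq c\sqrt{\Lambda_G^+},
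\qquad\qquad
\cB_G^\star(T) = 0 \quad \text{for } T \geq C\sqrt{\Lambda_G},
\end{equation}
with constants independent of~$d$ and~$G$. Here~$\Lambda_G$ is the Lov\'asz number of the complement of~$G$, and~$\Lambda_G^+$ is Schrijver's variant of it. Both equal~$d$ for full matrices and~$k$ for blocks of size~$k$. Moreover, $\cB^\star_G(T) > 0$ whenever $T^2 \leq c(\Lambda_G - \log d)$. The cost of a pattern is therefore not governed by the number of unknown entries of~$\Sigma$. Some patterns with of order~$d^2$ entries can be corrected with a relaxation time of order~1, a random pattern requires~$d^{1/4}$, and the full pattern requires~$\sqrt d$. In the first range of~\eqref{eq:main}, no choice of friction variables, basis functions or feedback beats standard Langevin dynamics by more than a constant factor in the worst case.

Section~\ref{sec:setting} defines thermostats and their bias, and recalls what we need about the Lov\'asz number. The lower bound is proved in Section~\ref{sec:lower}. The matching thermostat is constructed in Section~\ref{sec:upper}, where we also bound its actual invariant measure and give examples. Limitations and open questions are the subject of Section~\ref{sec:discussion}. The hypocoercive estimates are proved in Appendix~\ref{app}.

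\section{Thermostats and their response to mini-batching}
\label{sec:setting}

We state our conditions on the target in Section~\ref{sec:target}, and describe the admissible dynamics in Section~\ref{sec:thermostats}. Sparsity patterns are introduced in Section~\ref{sec:graphs}.

\subsection{Assumptions on the target measure}
\label{sec:target}

The following conditions are in force throughout.

\begin{assumption}
\label{ass}
The measure $\pi(d\theta) = \rme^{-V(\theta)}\,d\theta$ is a probability measure with mean zero. The function~$V$ is smooth, its derivatives of order at least two are bounded, and $-L\,\Id \leq \nabla^2 V \leq L\,\Id$. Moreover, $\var_\pi(u) \leq \|\nabla u\|_{L^2(\pi)}^2$ for all $u \in H^1(\pi)$.
\end{assumption}

The values of the mean and of the Poincar\'e constant are normalizations. We denote by~$c$ and~$C$ positive constants which depend only on~$L$ and may change from line to line. Matrices are measured in the Frobenius norm~$|\cdot|$, with inner product denoted by a colon.

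The Poincar\'e inequality implies that~$\pi$ has moments of all orders. We will use the bounds
\begin{equation}
\label{eq:moments}
\cov_\pi(\theta) \leq \Id, \qquad \var_\pi(\theta_k\theta_l) \leq 4, \qquad \E_\pi \theta_k^4 \leq 5\,\E_\pi\theta_k^2 \leq 5, \qquad \E_\pi|\theta_k| \geq a := \frac{1}{\sqrt5 L}.
\end{equation}
The first three follow from the Poincar\'e inequality. For the last one, integration by parts gives $1 = (\E_\pi[\theta_k \partial_k V])^2 \leq \E_\pi\theta_k^2\, \E_\pi \partial_k^2 V \leq L\,\E_\pi\theta_k^2$, and H\"older's inequality gives $(\E_\pi\theta_k^2)^3 \leq (\E_\pi|\theta_k|)^2\,\E_\pi\theta_k^4$. Note that $a \leq 1$.

\subsection{A general class of thermostats}
\label{sec:thermostats}

A sampler is described by its behavior when the gradient is exact.

\begin{definition}
\label{def:thermostat}
A thermostat is a stationary Markov process $X(t) = (\theta(t),p(t),\xi(t))$, with~$\xi$ in an arbitrary measurable space, whose stationary law~$\nu$ and semigroup~$\rme^{t\cL}$ satisfy the following conditions.
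\begin{enumerate}[(i)]
\item Under~$\nu$, the variable~$\theta$ has law~$\pi$, and~$p$ is a standard Gaussian vector independent of~$(\theta,\xi)$.
\item Almost surely, $\theta(t) = \theta(0) + \int_0^t p(s)\,ds$ for all $t \geq 0$.
\item The semigroup is strongly continuous on~$L^2(\nu)$.
\end{enumerate}
\end{definition}

Nothing else is required of the evolution of~$(p,\xi)$. It may be nonlinear, have jumps, be arbitrarily fast, and depend on~$\theta$ and on~$\pi$. The definition covers Langevin and generalized Langevin dynamics, Nos\'e--Hoover chains, all versions of AdL, and eAdL for any basis whose span contains the constants.

We write $\langle\cdot,\cdot\rangle$ and~$\|\cdot\|$ for the inner product and norm of~$L^2(\nu)$. As in~\cite{EL24}, the relaxation time is
\[
\trel(\cL) = \inf\left\{ t \geq 0 \,:\, \|\rme^{t\cL}f\| \leq \rme^{-1}\|f\| \text{ for all } f \in L^2(\nu) \text{ with } \nu(f) = 0\right\}.
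\]
Conditions~(i) and~(ii) fix the unit of time. If $\trel(\cL) \leq T$, the semigroup property yields
\begin{equation}
\label{eq:decay}
\left|\cov\big(f(X(0)),\varphi(X(t))\big)\right| \leq \varrho(t) \sqrt{\var_\nu(f)\,\var_\nu(\varphi)}, \qquad \varrho(t) = \rme^{1-t/T}.
\end{equation}

\paragraph{The first order bias.} We model mini-batching by the effective dynamics used in~\cite{SS}, whose generator is
\begin{equation}
\label{eq:effective}
\cL_\delta = \cL + \delta\,\Sigma(\theta):\nabla_p^2, \qquad \delta = \frac{\eps(n)\dt}{2}.
\end{equation}
For a symmetric matrix field~$\Sigma$, and with adjoints taken in~$L^2(\nu)$, set
\[
h_\Sigma = \left(\Sigma:\nabla_p^2\right)^* 1 = \Sigma(\theta):\left(pp^T - \Id\right).
\]
This function has mean zero and norm $\sqrt2\,\|\Sigma\|_{L^2(\pi)}$. The first order correction in~$\delta$ to the invariant density is~$(-\cL^*)^{-1}h_\Sigma$, and~\eqref{eq:SS} is obtained by estimating correction functions of this form. When $\trel(\cL) < \infty$, we accordingly define the first order bias on an observable $\varphi \in L^2(\pi)$ by the linear response formula (see~\cite[Section~5]{LS16})
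\begin{equation}
\label{eq:b}
b(\Sigma,\varphi) = \left\langle (-\cL^*)^{-1}h_\Sigma,\varphi\right\rangle = \int_0^\infty \E\big[h_\Sigma(X(0))\,\varphi(\theta(t))\big]\,dt.
\end{equation}
Only observables of~$\theta$ are considered, so that a thermostat is not penalized for adapting its auxiliary variables to the noise.

\subsection{Sparsity patterns and the Lov\'asz number}
\label{sec:graphs}

Let~$G$ be a graph on~$\{1,\dots,d\}$. A symmetric matrix \emph{has pattern~$G$} if its $(i,j)$~entry vanishes whenever~$i$ and~$j$ are distinct and not adjacent. We denote by~$\mathscr S_G$ the space of symmetric matrix fields in~$L^2(\pi)$ with pattern~$G$. The worst-case bias of a thermostat is
\[
\cB_G(\cL) = \sup\left\{ |b(\Sigma,\varphi)| \,:\, \Sigma \in \mathscr S_G,\ \Sigma \geq 0,\ \|\Sigma\|_{L^2(\pi)} \leq 1,\ \|\varphi\|_{L^2(\pi)} \leq 1 \right\},
\]
and $\cB_G^{\rm cst}(\cL)$ is the same supremum restricted to constant matrices~$\Sigma$. The quantity in~\eqref{eq:main} is
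\[
\cB^\star_G(T) = \inf\left\{\cB_G(\cL) \,:\, \trel(\cL) \leq T\right\},
\]
with $\inf\emptyset = +\infty$. Writing $\one = (1,\dots,1)^T$, we define
\begin{equation}
\label{eq:Lovasz}
\Lambda_G = \max\left\{ \one^T B \one \,:\, B \text{ positive semidefinite with pattern } G,\ \Tr B = 1\right\},
\end{equation}
and we let~$\Lambda_G^+$ be the same maximum over matrices with nonnegative entries. These are the numbers $\vartheta(\overline G)$ of~\cite{Lovasz79} and $\vartheta'(\overline G)$ of~\cite{Schrijver79}. They lie between the clique number and the chromatic number:
\begin{equation}
\label{eq:sandwich}
\omega(G) \leq \Lambda_G^+ \leq \Lambda_G \leq \chi(G).
\end{equation}

The lower bound uses a maximizer in~\eqref{eq:Lovasz}, through the following elementary properties.

\begin{lemma}
\label{lem:B}
Let~$B$ be a maximizer for~$\Lambda_G$ or~$\Lambda_G^+$, with value~$\Lambda$. Set $w_i = B_{ii}$ and $M = \sum_{i,j}|B_{ij}|$. Then
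\[
z^T B z \geq \Lambda\,(w\cdot z)^2 \quad \text{for all } z \in \R^d, \qquad\qquad |w|^2 \leq \frac1\Lambda, \qquad\qquad 1 \leq \Lambda \leq M \leq d.
\]
\end{lemma}

\begin{proof}
For~$z$ close to~$\one$, the matrix with entries $z_iB_{ij}z_j$, divided by its trace, is admissible. The function $z^TBz - \Lambda\sum_i w_iz_i^2$ therefore has a local maximum at~$\one$, so that $B\one = \Lambda w$. The first claim is then the Cauchy--Schwarz inequality $(z^TB\one)^2 \leq \Lambda\, z^TBz$. For the coordinate vector $z = e_i$, it reads $w_i \geq \Lambda w_i^2$, and summing over~$i$ gives the second claim. The last one follows from~\eqref{eq:sandwich} and $|B_{ij}| \leq \sqrt{w_iw_j}$.
\end{proof}

The construction uses the dual description of~$\Lambda_G$, together with the hyperplane rounding of~\cite{GW95}.

\begin{lemma}
\label{lem:signs}
There exists a probability measure~$\lambda$ on~$\{-1,1\}^d$ such that
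\begin{equation}
\label{eq:signs}
\E_\lambda[\sigma_i] = \beta \quad \text{for all } i, \qquad\qquad \E_\lambda[\sigma_i\sigma_j] = 0 \quad \text{for all edges } ij \text{ of } G,
\end{equation}
with $\beta \geq 1/(2\sqrt{\Lambda_G})$.
\end{lemma}

\begin{proof}
By~\cite[Theorem~4]{Lovasz79} applied to~$\overline G$, there are unit vectors $\zeta_0,\dots,\zeta_d$ in a Euclidean space with $\zeta_i\cdot\zeta_j = 0$ on the edges of~$G$ and $(\zeta_0\cdot\zeta_i)^2 \geq 1/\Lambda_G$ for $1 \leq i \leq d$. After changing signs, and tilting each~$\zeta_i$ towards a new orthogonal direction of its own, we may assume that $\zeta_0\cdot\zeta_i = \Lambda_G^{-1/2}$. Let~$U$ be a standard Gaussian vector and
\[
\sigma_i = \sgn(U\cdot\zeta_0)\,\sgn(U\cdot\zeta_i).
\]
On an edge, $\sigma_i\sigma_j = \sgn(U\cdot\zeta_i)\sgn(U\cdot\zeta_j)$ is a product of two independent symmetric signs. Sheppard's formula gives $\E[\sigma_i] = \arcsin(\Lambda_G^{-1/2})/\arcsin(1) \geq 1/(2\sqrt{\Lambda_G})$.
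\end{proof}

\section{A lower bound on the bias for arbitrary thermostats}
\label{sec:lower}

We show here that a thermostat which relaxes quickly is necessarily biased. The result is stated and discussed in Section~\ref{sec:lower_statement}, and proved in Section~\ref{sec:lower_proof}.

\subsection{Statement of the result}
\label{sec:lower_statement}

\begin{theorem}
\label{th:lower}
There exists $c>0$, depending only on~$L$, such that the following holds for every graph~$G$ and every thermostat with $\trel(\cL) \leq T$.
\begin{enumerate}[(i)]
\item If $T^2 \leq c\,\Lambda_G^+$, then $\cB_G(\cL) \geq c/T$.
\item If $T^2 \leq c\,\Lambda_G^2/(\Lambda_G + \log d)$, then $\cB_G(\cL) \geq c\,\Lambda_G/(dT)$.
\item The conclusions of~(i) and~(ii) hold for $\cB_G^{\rm cst}(\cL)$ under the respective conditions
\[
T^2 \leq \frac{c\,\Lambda_G^+}{1+\log\Lambda_G^+}, \qquad\qquad T^2 \leq \frac{c\,\Lambda_G}{1+\log d}.
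\]
\end{enumerate}
\end{theorem}

The theorem holds for every target satisfying Assumption~\ref{ass}, including the standard Gaussian. The mechanism is the following. In order to relax in time~$T$, each coordinate must travel with a mean velocity of order~$1/T$. By Lemma~\ref{lem:B}, these simultaneous drifts force a quadratic form in the momenta, whose equilibrium average is~1, to take values of order~$\Lambda_G/T^2$. When this exceeds~1, the future position is correlated with~$pp^T - \Id$, and by~\eqref{eq:b} such a correlation is a bias. The Lov\'asz number plays a related, static role in uncertainty relations, where it bounds the means of anticommuting observables~\cite{GHG22}.

\begin{remark}
\label{rem:rank}
The covariances used in the proof have rank one and at most four nonzero entries. They are constant in~(iii), and quadratic in~$\theta$ in~(i) and~(ii). At first order, knowing that~$\Sigma$ has a low rank is therefore of no help in the worst case unless something is known about its range. The observables are bounded by~1, so the bias is visible in total variation.
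\end{remark}

\subsection{Proof of Theorem~\ref{th:lower}}
\label{sec:lower_proof}

Let $B$, $\Lambda$, $w$ and~$M$ be as in Lemma~\ref{lem:B}. We prove that
\begin{equation}
\label{eq:key}
M\,\cB_G^{\rm cst}(\cL) \geq \frac{c\Lambda}{T} - CT\,(1+\log M),
\qquad
M\,\cB_G(\cL) \geq \frac{c\Lambda}{T} - CT\left(1+\frac{\log M}{\Lambda}\right).
\end{equation}
The theorem follows, since $M = \Lambda$ for the maximizer defining~$\Lambda_G^+$, and $M \leq d$ for the one defining~$\Lambda_G$.

\paragraph{Choice of the covariances and observables.} Let $s_k(\theta) = \sgn(\theta_k)$. For the stationary process, and for $m \in \{1,2\}$, define
\[
Y(t) = \sum_{k=1}^d w_k\,\theta_k(0)\,s_k(\theta(t)), \qquad Z_i(t) = p_i(0)\,s_i(\theta(t)),
\]
\[
K_m(t) = \E\left[ Y(t)^{2m-2}\left(Z(t)^TBZ(t) - 1\right)\right].
\]
Since $\Tr B = 1$ and $s_i^2 = 1$ almost surely,
\[
Z(t)^TBZ(t) - 1 = \sum_{i,j} B_{ij}\, h_{E_{ij}}(X(0))\,(s_is_j)(\theta(t)), \qquad E_{ij} = \frac12\left(e_ie_j^T + e_je_i^T\right).
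\]
Comparing with~\eqref{eq:b}, we find
\[
\int_0^\infty K_1 = \sum_{i,j}B_{ij}\,b(E_{ij},s_is_j),
\qquad
\int_0^\infty K_2 = \sum_{i,j,k,l}B_{ij}w_kw_l\,b(\theta_k\theta_lE_{ij},s_is_js_ks_l).
\]
Only matrices~$E_{ij}$ with pattern~$G$ contribute. By polarization, $E_{ij}$ is a combination of the two matrices $(e_i\pm e_j)(e_i\pm e_j)^T$ with coefficients~$\pm1/4$, and $\theta_k\theta_l$ is a similar combination of $(\theta_k\pm\theta_l)^2$. The resulting fields are positive semidefinite and belong to~$\mathscr S_G$, and by~\eqref{eq:moments} their norms are at most~$16\sqrt5$. As $w \geq 0$ and $\sum_k w_k = 1$,
\begin{equation}
\label{eq:K_upper}
\int_0^\infty K_1 \leq 2M\,\cB_G^{\rm cst}(\cL), \qquad \int_0^\infty K_2 \leq 9M\,\cB_G(\cL).
\end{equation}
Applying~\eqref{eq:decay} term by term to the same expansions also gives
\begin{equation}
\label{eq:K_tail}
|K_m(t)| \leq 4M\varrho(t).
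\end{equation}

\paragraph{A pointwise bound in time.} Set $Q_m(t) = \E[Y(t)^m]$ and $J_m(t) = \E[Y(t)^{m-1}\,w\cdot Z(t)]$. Lemma~\ref{lem:B} and Jensen's inequality imply that
\begin{equation}
\label{eq:K_lower}
K_1(t) \geq \Lambda J_1(t)^2 - 1, \qquad K_2(t) \geq \Lambda J_2(t)^2 - Q_2(t).
\end{equation}
For fixed~$t$, the function $t' \mapsto \big(\sum_k w_k\theta_k(t')s_k(\theta(t))\big)^m$ is absolutely continuous by Definition~\ref{def:thermostat}(ii). By stationarity, its derivative has expectation $mJ_m(t-t')$, and its values at $t'=t$ and $t'=0$ have expectations~$Q_m(0)$ and~$Q_m(t)$. Hence
\begin{equation}
\label{eq:QJ}
Q_m(0) - Q_m(t) = m\int_0^t J_m.
\end{equation}

\paragraph{Relaxation forces motion.} We have $Q_m(0) = \E_\pi\big[(\sum_k w_k|\theta_k|)^m\big] \geq a^m$. On the other hand, \eqref{eq:moments} and~\eqref{eq:decay} give $|Q_1(t)| \leq \varrho(t)$ and
\begin{equation}
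\label{eq:Q2}
Q_2(t) \leq \sum_{k,l}w_kw_l\,\E_\pi[\theta_k\theta_l]\,\E_\pi[s_ks_l] + 2\varrho(t) \leq |w|^2 + 2\varrho(t) \leq \frac1\Lambda + 2\varrho(t),
\end{equation}
where the second step applies $\cov_\pi(\theta) \leq \Id$ to the vector~$(w_ks_k)_k$. Let $t_1 = T\log(8\rme/a^2)$, so that $\varrho(t_1) = a^2/8$. Then $Q_1(0) - Q_1(t_1) \geq a^2/2$. Since $|J_1| \leq 1$, this shows in particular that $T \geq c$.

If $\Lambda < 4/a^2$, the right hand sides in~\eqref{eq:key} are therefore negative for~$C$ large enough, and there is nothing to prove. Otherwise, \eqref{eq:Q2} gives $Q_2(0) - Q_2(t_1) \geq a^2/2$ as well. By~\eqref{eq:QJ} and the Cauchy--Schwarz inequality,
\[
\int_0^{t_1} J_m^2 \geq \frac{a^4}{16\,t_1}, \qquad m = 1,2.
\]

\paragraph{Conclusion.} Let $t_2 = t_1 + T\log M$. By~\eqref{eq:K_tail}, $\int_{t_2}^\infty|K_m| \leq 4T\varrho(t_1) \leq T$. On~$[0,t_2]$ we use~\eqref{eq:K_lower} and~\eqref{eq:Q2}, which leads to
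\[
\int_0^\infty K_1 \geq \frac{a^4\Lambda}{16\,t_1} - t_2 - T,
\qquad
\int_0^\infty K_2 \geq \frac{a^4\Lambda}{16\,t_1} - \frac{t_2}{\Lambda} - (2\rme+1)T.
\]
Together with~\eqref{eq:K_upper}, these inequalities prove~\eqref{eq:key}. \qed

\section{Langevin dynamics with sign resampling}
\label{sec:upper}

We now show that Theorem~\ref{th:lower} is sharp. The new thermostat is presented in Section~\ref{sec:presentation} and analyzed in Section~\ref{sec:estimates}. We assemble the upper and lower bounds in Section~\ref{sec:threshold}, and evaluate them on several patterns in Section~\ref{sec:examples}.

\subsection{Construction of the dynamics}
\label{sec:presentation}

Fix a measure~$\lambda$ satisfying~\eqref{eq:signs} for some $\beta \in (0,1]$. The auxiliary variable is a vector of signs $\sigma\in\{-1,1\}^d$, and $\nu = \pi\otimes\mathcal N(0,\Id)\otimes\lambda$. Set
\[
v_i = \sigma_ip_i, \qquad \psi_i = g(v_i), \qquad g(x) = 2^{3/2}\,x\,\rme^{-x^2/2}.
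\]
Under~$\nu$, the variables $\theta$, $v$ and~$\sigma$ are independent, and~$v$ is standard Gaussian. The function~$g$ is odd, and normalized so that
\begin{equation}
\label{eq:g}
|g'| \leq 3, \qquad \E[v_i\,g(v_i)] = \E[g'(v_i)] = 1.
\end{equation}
Let $\Pi_0 = \E_\nu[\,\cdot\,|\,\theta]$ and $\Pi_1 = \E_\nu[\,\cdot\,|\,\theta,\psi]$. The thermostat is Langevin dynamics with friction~$\gamma$, interrupted at rate~$\kappa$ by a resampling of~$(p,\sigma)$ at fixed~$\psi$. Its generator is
\begin{equation}
\label{eq:generator}
\cL = \cLham + \gamma\cLFD + \kappa(\Pi_1 - 1),
\qquad
\cLham = p\cdot\nabla_\theta - \nabla V\cdot\nabla_p,
\qquad
\cLFD = \Delta_p - p\cdot\nabla_p.
\end{equation}
Each of the three terms preserves~$\nu$. The resampling is designed for the following cancellation.

\begin{lemma}
\label{lem:cancel}
It holds $\Pi_1h_\Sigma = 0$ for every $\Sigma\in\mathscr S_G$.
\end{lemma}

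\begin{proof}
On an edge, $\Pi_1(p_ip_j) = \E_\lambda[\sigma_i\sigma_j]\,\Pi_1(v_iv_j) = 0$. For the diagonal terms, note that $g'(x) = 2^{3/2}(1-x^2)\rme^{-x^2/2}$. For any $F\in C^1(\R)$,
\[
2^{3/2}\int_\R (1-x^2)\,F'(g(x))\,\rme^{-x^2/2}\,dx = \Big[F(g(x))\Big]_{-\infty}^{+\infty} = 0.
\]
Thus $\E[v_i^2\,|\,g(v_i)] = 1$, and $\Pi_1(p_i^2) = 1$ by independence of the coordinates.
\end{proof}

\paragraph{Description of a jump.} For $v_i\notin\{0,\pm1\}$, the equation $g(x) = g(v_i)$ has exactly one other solution~$\widehat v_i$. The identity $\E[v_i^2\,|\,g(v_i)] = 1$ determines the conditional law on these two points. A jump therefore consists of three steps:
\begin{enumerate}[(1)]
\item independently for each~$i$, replace~$v_i$ by~$\widehat v_i$ with probability $(1-v_i^2)/(\widehat v_i^{\,2}-v_i^2)$;
\item draw a new~$\sigma$ from~$\lambda$;
\item set $p_i = \sigma_iv_i$.
\end{enumerate}
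No gradient is evaluated. If a proper coloring of~$G$ with $k$~colors is available, the proof of Lemma~\ref{lem:signs} can be run in~$\R^k$, with~$\zeta_i$ the basis vector of the color of~$i$ and $\zeta_0 = \one/\sqrt k$. This gives $\beta \geq 1/(2\sqrt k)$, and a jump then costs $\mathcal O(d)$~operations.

The motivation is that, in the variable~$v$, the velocity and the force carry one random sign, while the $(i,j)$~entry of the noise covariance carries two. Averaging over~$\sigma$ multiplies the Hamiltonian motion by~$\beta$ and the off-diagonal noise by~0. Averaging out couplings by fast flips is the principle of dynamical decoupling in quantum control~\cite{VKL99}. Step~(1) takes care of the diagonal noise by thermalizing~$v_i^2$ while retaining the direction of motion. The same aim is pursued by other means in~\cite{HWC18}, and the function~$g$ is suggested by the momentum conserved by the force-free Nos\'e--Hoover flow~\cite{TLCM01}.

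\subsection{Estimates on the relaxation time and on the bias}
\label{sec:estimates}

We call a covariance \emph{regular} if it is smooth, positive semidefinite, and bounded together with its derivatives.

\begin{theorem}
\label{th:upper}
Consider~\eqref{eq:generator} with $\gamma = \beta$ and any $\kappa \geq 1/\beta$. Then
\begin{equation}
\label{eq:upper}
\trel(\cL) \leq \frac C\beta, \qquad\qquad \cB_G(\cL) \leq \frac{C}{\sqrt{\beta\kappa}}.
\end{equation}
Moreover, let~$\Sigma$ be a regular covariance, not necessarily in~$\mathscr S_G$, with $\delta\sup_\theta|\Sigma(\theta)| \leq c\beta$. Then the effective dynamics~\eqref{eq:effective} has a unique invariant probability measure~$\nu_\delta$ absolutely continuous with respect to~$\nu$, and
\begin{equation}
\label{eq:nonperturbative}
\left\|\frac{d\nu_\delta}{d\nu} - 1\right\| \leq C\delta\left(\frac1\beta\,\min_{S\in\mathscr S_G}\|\Sigma - S\|_{L^2(\pi)} + \frac{\|\Sigma\|_{L^2(\pi)}}{\sqrt{\beta\kappa}}\right).
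\end{equation}
\end{theorem}

The important point in~\eqref{eq:upper} is that the bound on the relaxation time does not depend on~$\kappa$, so that the bias can be made arbitrarily small at a fixed convergence rate. The estimate~\eqref{eq:nonperturbative} has the form of~\eqref{eq:SS}, with an infinite dimensional space~$\mathscr S_G$ and an explicit prefactor. It bounds the invariant measure itself, and it needs no assumption on ergodicity or on a resolvent.

The proof relies on the orthogonal decomposition
\[
f = \nu(f) + f_0 + f_1 + f_2, \qquad f_0 = \Pi_0f - \nu(f), \qquad f_1 = (\Pi_1-\Pi_0)f, \qquad f_2 = (1-\Pi_1)f,
\]
and on the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:hypo}
Let $\gamma\geq\beta$, $\kappa\geq1/\gamma$ and $r = \beta^2/\gamma$. Let~$\Sigma$ be a regular covariance and $\delta\geq0$, with $\delta\sup|\Sigma| \leq c\beta$. The semigroup of the dynamics~\eqref{eq:effective} is strongly continuous on~$L^2(\nu)$, and for $\varphi\in L^2(\nu)$ the function $f(t) = \rme^{t\cL_\delta}\varphi$ satisfies
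\begin{equation}
\label{eq:hypo}
\|f(t) - \nu(f(t))\| \leq 2\rme^{-crt}\|\varphi\|,
\qquad
\int_0^\infty\|f_1(t)\|\,dt \leq \frac{C\|\varphi\|}{\beta},
\qquad
\int_0^\infty\|f_2(t)\|\,dt \leq \frac{C\|\varphi\|}{\sqrt{r\kappa}},
\end{equation}
as well as
\begin{equation}
\label{eq:mean}
\nu(f(t)) = \nu(\varphi) + \delta\int_0^t\langle h_\Sigma,f(s)\rangle\,ds.
\end{equation}
The same holds if~$g$ is replaced by the identity function.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Here $r = \beta$. The bound on~$\trel$ is the first inequality of~\eqref{eq:hypo} for $\delta = 0$. Since $\Pi_0h_\Sigma = 0$, Lemma~\ref{lem:cancel} gives, for any $S\in\mathscr S_G$,
\[
\langle h_\Sigma,f\rangle = \langle h_{\Sigma-S},f_1\rangle + \langle h_\Sigma,f_2\rangle.
\]
By~\eqref{eq:hypo}, it follows that
\begin{equation}
\label{eq:integrated}
\int_0^\infty|\langle h_\Sigma,f(t)\rangle|\,dt \leq C\left(\frac{\|\Sigma-S\|_{L^2(\pi)}}{\beta} + \frac{\|\Sigma\|_{L^2(\pi)}}{\sqrt{\beta\kappa}}\right)\|\varphi\|.
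\end{equation}
For $\delta = 0$, the function~$f(t)$ does not depend on~$\Sigma$, so that~\eqref{eq:integrated} holds for every symmetric field in~$L^2(\pi)$. Taking $S = \Sigma\in\mathscr S_G$ proves the bound on~$\cB_G(\cL)$.

For $\delta>0$, \eqref{eq:hypo}, \eqref{eq:mean} and~\eqref{eq:integrated} show that $\rme^{t\cL_\delta}\varphi$ converges in~$L^2(\nu)$ to a constant~$\ell(\varphi)$, and that $|\ell(\varphi) - \nu(\varphi)|$ is at most~$\delta$ times the right hand side of~\eqref{eq:integrated}. The linear form~$\ell$ is bounded, positive and invariant under the semigroup, with $\ell(1) = 1$. It is therefore an invariant probability measure whose density satisfies~\eqref{eq:nonperturbative}. Finally, if~$\mu$ is an absolutely continuous invariant probability measure and~$\varphi$ is bounded, dominated convergence gives $\mu(\varphi) = \mu(\rme^{t\cL_\delta}\varphi) \to \ell(\varphi)$, which proves uniqueness.
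\end{proof}

\subsection{Optimal trade-off between bias and relaxation time}
\label{sec:threshold}

It remains to check that the lower bound~$c/T$ is attained below the threshold. No adaptation is needed for this.

\begin{proposition}
\label{prop:Langevin}
For $\gamma\geq1$, standard Langevin dynamics $\cL = \cLham+\gamma\cLFD$ satisfies $\trel(\cL)\leq C\gamma$, and $\cB_G(\cL)\leq2\sqrt{1+L}/\gamma$ for every graph~$G$.
\end{proposition}

\begin{proof}
The first bound is classical. It is also the case $\sigma\equiv\one$, $\beta = 1$, $g(x) = x$ of Lemma~\ref{lem:hypo} (for the graph without edges), in which~$\Pi_1$ is the identity.

For the second one, it suffices to consider $\varphi = \nabla^*\nabla u$ with $u\in C_c^\infty(\R^d)$ and $\nabla^* = -\operatorname{div} + \nabla V\cdot{}$, since these functions are dense among the centered functions of~$L^2(\pi)$ (see Appendix~\ref{app:corrector}). A direct computation gives
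\[
\cL(\gamma u + p\cdot\nabla u) = h_{\nabla^2u} - \varphi.
\]
As $\gamma u + p\cdot\nabla u$ is orthogonal to~$h_\Sigma$, we obtain $b(\Sigma,\varphi) = \langle h_\Sigma,\Psi-\Pi_0\Psi\rangle$ with $\Psi = (-\cL)^{-1}h_{\nabla^2u}$. By the Gaussian Poincar\'e inequality,
\[
\gamma\|\Psi-\Pi_0\Psi\|^2 \leq \langle-\cL\Psi,\Psi\rangle = \langle h_{\nabla^2u},\Psi-\Pi_0\Psi\rangle.
\]
Hence $|b(\Sigma,\varphi)| \leq 2\|\Sigma\|_{L^2(\pi)}\|\nabla^2u\|/\gamma$, and we conclude with~\eqref{eq:elliptic}.
\end{proof}

\begin{corollary}
\label{cor}
The estimates~\eqref{eq:main} hold. Moreover, the threshold $T_G = \inf\{T : \cB_G^\star(T) = 0\}$ satisfies
\[
c\,\max\left(\Lambda_G^+,\ \frac{\Lambda_G^2}{\Lambda_G+\log d}\right) \leq T_G^2 \leq C\Lambda_G.
\]
In particular, $T_G$ is of order~$\sqrt{\Lambda_G}$ whenever $\Lambda_G^+ = \Lambda_G$ or $\Lambda_G\geq\log d$.
\end{corollary}

\begin{proof}
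The lower bounds are those of Theorem~\ref{th:lower}. The bound~$C/T$ is Proposition~\ref{prop:Langevin} with~$\gamma$ proportional to~$T$. The vanishing of~$\cB_G^\star$ follows from Lemma~\ref{lem:signs} and Theorem~\ref{th:upper} by letting $\kappa\to\infty$.
\end{proof}

\subsection{Illustration on some sparsity patterns}
\label{sec:examples}

Table~\ref{tab} lists the thresholds for several patterns. In the first five rows, the clique and chromatic numbers coincide, so that $\Lambda_G^+ = \Lambda_G$ by~\eqref{eq:sandwich} and the coloring construction of Section~\ref{sec:presentation} is optimal.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Pattern of~$\Sigma$ & $\Lambda_G$ & Order of~$T_G$ \\
\hline
Diagonal & $1$ & $1$ \\
Complete bipartite & $2$ & $1$ \\
Blocks of size~$k$, or band $|i-j|<k$ & $k$ & $\sqrt k$ \\
Regression on $k$ crossed categorical factors & $k$ & $\sqrt k$ \\
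Full & $d$ & $\sqrt d$ \\
Random graph with edge probability~$1/2$ & $\Theta(\sqrt d)$ & $d^{1/4}$ \\
\hline
\end{tabular}
\caption{Smallest relaxation time at which the first order bias can be made arbitrarily small.}
\label{tab}
\end{table}

\paragraph{Crossed factors.} Here each observation involves one level of each of the $k$~factors, and two parameters are adjacent when they occur in a common observation. If data points are included in the mini-batch independently, the covariance is proportional to the sum of the outer products of the individual gradients, and therefore has this pattern. One observation provides a clique of size~$k$, and the factors provide a coloring. For a given~$L$, the order of the threshold does not depend on the number of levels.

\paragraph{Random patterns.} The value in the last row holds with probability tending to one~\cite{Juhasz82}. The clique and chromatic numbers are then of order~$\log d$ and~$d/\log d$. This example shows that neither a reduction to a full block nor a coloring gives the right answer in general.

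\section{Discussion and perspectives}
\label{sec:discussion}

The estimate~\eqref{eq:SS} measures the benefit of enlarging the space of covariances that a thermostat corrects. Our results give the corresponding cost. The dependence of~$\Sigma$ on~$\theta$, which motivates eAdL, turns out to be nearly free in terms of relaxation time: by Theorem~\ref{th:lower}(iii), constant covariances already impose the same threshold up to a factor~$\sqrt{1+\log d}$. The cost comes from the correlations between the components of the noise, through the Lov\'asz number of their pattern.

The scope of these statements should be kept in mind. The lower bound concerns the first order coefficient~\eqref{eq:b}, in the worst case over a pattern, and a thermostat may do much better on a given data set. The relaxation time includes that of the auxiliary variables, so that the time needed to learn a friction matrix is counted. All results are for the effective dynamics in continuous time. A natural discretization of~\eqref{eq:generator} performs one jump per time step, but we have neither analyzed nor tested it.

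Two questions remain open. For graphs with $\Lambda_G^+\ll\Lambda_G$, we do not determine the size of~$\cB_G^\star(T)$ for $\Lambda_G^+\ll T^2\ll\Lambda_G$, and our bounds on~$T_G$ do not match if in addition $\Lambda_G\ll\log d$. It would also be interesting to treat linear spaces of matrices which are not defined by a pattern. The noncommutative Lov\'asz numbers of~\cite{DSW13} are natural candidates for the threshold in that case.

\appendix

\section{Hypocoercive estimates}
\label{app}

We prove Lemma~\ref{lem:hypo} with a modified~$L^2$ norm, following~\cite{Herau06,DMS15}. The usual corrector is linear in~$p$, and would produce error terms growing with~$\kappa$. We use instead a corrector which is linear in~$\psi$, and hence unaffected by the jumps. The only properties of~$g$ needed below are its oddness and~\eqref{eq:g}, which also hold for $g(x) = x$. We denote by~$\mathscr C$ the space of functions which are~$C^2$ in~$(\theta,p)$, with derivatives up to order two growing at most polynomially.

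\subsection{Bounds on the corrector}
\label{app:corrector}

For smooth compactly supported vector fields~$W$, integration by parts gives
\[
\|\nabla^*W\|^2 = \int_{\R^d}\left(\Tr\big[(\nabla W)^2\big] + W^T\nabla^2V\,W\right)d\pi.
\]
The space~$C_c^\infty$ is dense in~$H^1(\pi)$ and is a core for~$\nabla^*\nabla$ (see~\cite[Section~3.2]{BGL14}), and this operator is invertible on centered functions by the Poincar\'e inequality. Therefore, for $W\in H^1(\pi)^d$ and~$u$ in the domain of~$\nabla^*\nabla$,
\begin{equation}
\label{eq:elliptic}
\|\nabla^*W\|^2 \leq \|\nabla W\|^2 + L\|W\|^2,
\qquad
\|\nabla u\| \leq \|\nabla^*\nabla u\|,
\qquad
\|\nabla^2u\|^2 \leq (1+L)\|\nabla^*\nabla u\|^2.
\end{equation}
For $f\in L^2(\nu)$, define
\[
\cA f = \psi\cdot\nabla u, \qquad \text{where } \nabla^*\nabla u = f_0.
\]
The range of~$\cA$ is contained in that of $\Pi_1-\Pi_0$, and~$\cA^*f$ depends only on~$\theta$.

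\begin{lemma}
\label{lem:corrector}
For $f\in\mathscr C$,
\begin{gather}
\|\cA f\| + \|\nabla_p\cA f\| + \|\cLham\cA f\| \leq C\|f_0\|, \label{eq:A1}\\
\Pi_0\cLham\cA f = -\beta f_0, \qquad \|\Pi_1\cLham\cA f\| \leq C\beta\|f_0\|, \label{eq:A2}\\
\|\cA\cL f\| \leq C\left(\beta\|f_1\| + \|f_2\|\right). \label{eq:A3}
\end{gather}
\end{lemma}

\begin{proof}
The variables~$\psi_i$ are independent and centered, and $|g'|\leq3$. Both $\|\cA f\|$ and $\|\nabla_p\cA f\|$ are thus at most $3\|\nabla u\|\leq3\|f_0\|$. Next, $\cLham\cA f = R_\sigma(\theta,v)$, where
\begin{align*}
R_\sigma &= \sum_{i,j}\sigma_jv_j\,g(v_i)\,\partial_{ij}u - \sum_j\sigma_j\,g'(v_j)\,\partial_jV\,\partial_ju \\
&= -\nabla^*\big[(\sigma_j\partial_ju)_j\big] + \sum_{i,j}\sigma_j\big(v_jg(v_i)-\delta_{ij}\big)\partial_{ij}u - \sum_j\sigma_j\big(g'(v_j)-1\big)\partial_jV\,\partial_ju.
\end{align*}
We bound the last three terms for a fixed vector~$\sigma$.
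\begin{itemize}
\item The first one has norm at most~$C\|f_0\|$ by~\eqref{eq:elliptic}.
\item In the second one, the variables $v_jg(v_i)-\delta_{ij}$ are centered by~\eqref{eq:g}. By parity and independence, those associated with different sets~$\{i,j\}$ are orthogonal. The norm of the sum is therefore at most~$C\|\nabla^2u\|$.
\item In the third one, the variables $g'(v_j)-1$ are independent and centered, so that the squared norm is at most $C\sum_j\|\partial_jV\,\partial_ju\|^2$. Since $\partial_jV\,\partial_ju = \nabla^*[(\partial_ju)e_j]+\partial_j^2u$, this is at most $C(\|\nabla^2u\|^2+\|\nabla u\|^2)$ by~\eqref{eq:elliptic}.
\end{itemize}
Hence $\|R_\sigma\|\leq C\|f_0\|$ for each~$\sigma$. As~$\sigma$ is independent of~$(\theta,v)$, this completes the proof of~\eqref{eq:A1}. Moreover, $R_\sigma$ is linear in~$\sigma$, so that $\E_\nu[\cLham\cA f\,|\,\theta,v] = \beta R_\one$. This gives~\eqref{eq:A2}, because $\Pi_0R_\one = -\nabla^*\nabla u$.

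Finally, $\Pi_0\cL f = \Pi_0\cLham f = -\nabla^*W$ with $W = \Pi_0(pf)$. The solution of $\nabla^*\nabla\widetilde u = -\nabla^*W$ satisfies $\|\nabla\widetilde u\|\leq\|W\|$, whence $\|\cA\cL f\|\leq3\|W\|$. Since~$f_1$ is a function of~$(\theta,v)$,
\[
W = \beta\,\Pi_0(vf_1) + \Pi_0(pf_2).
\]
Bessel's inequality at fixed~$\theta$ yields $\|W\|\leq\beta\|f_1\|+\|f_2\|$, which proves~\eqref{eq:A3}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hypo}}

\paragraph{Coercivity without mini-batching.} For $f\in\mathscr C$, set $x = \|f_0\|$, $y = \|\nabla_pf\|$ and $z = \|f_2\|$. Since~$\sigma$ is independent of~$(\theta,\psi)$, we have $f_1 = \Pi_1(f-\E_\nu[f\,|\,\theta,\sigma])$, so that $\|f_1\|\leq y$ by the Gaussian Poincar\'e inequality. Using the antisymmetry of~$\cLham$, the identity $\Pi_1\cA = \cA$, Lemma~\ref{lem:corrector} and $\gamma\geq\beta$, we obtain
\begin{align*}
\langle\cL f,f\rangle &= -\gamma y^2-\kappa z^2,\\
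\langle\cL f,\cA f\rangle &= -\langle f,\cLham\cA f\rangle - \gamma\langle\nabla_pf,\nabla_p\cA f\rangle \geq \beta x^2 - Cx(\gamma y+z),\\
\langle\cA\cL f,f\rangle &= \langle\cA\cL f,f_1\rangle \geq -Cy(\beta y+z).
\end{align*}
By Young's inequality, the sum of the last two lines is at least $\beta x^2/2 - C(\gamma^2y^2+z^2)/\beta$. Introduce the bounded symmetric operator
\[
\cM f = f - \nu(f) - \alpha\,\frac\beta\gamma\,(\cA+\cA^*)f.
\]
Recall that $\beta\leq\gamma$ and $1/\gamma\leq\kappa$. For $\alpha>0$ small enough, depending only on~$L$,
\begin{equation}
\label{eq:coercive}
\tfrac12\var_\nu(f) \leq \langle f,\cM f\rangle \leq \tfrac32\var_\nu(f),
\qquad
\langle\cL f,\cM f\rangle \leq -cN^2,
\qquad
N^2 = rx^2+\gamma y^2+\kappa z^2.
\end{equation}
Note that $r\leq\min(\gamma,\kappa)$, so that $\var_\nu(f)\leq x^2+y^2+z^2\leq N^2/r$.

\paragraph{The mini-batching term.} Integrating by parts once in~$p$, and using $[\partial_{p_i},\partial_{p_j}^*] = \delta_{ij}$, we find
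\begin{equation}
\label{eq:form}
\left|\langle\Sigma:\nabla_p^2f,\phi\rangle\right|
\leq y\left(\int\big(|\Sigma|^2\phi^2+|\Sigma\nabla_p\phi|^2\big)\,d\nu\right)^{1/2}
\leq \sup|\Sigma|\;y\left(\|\phi\|+\|\nabla_p\phi\|\right).
\end{equation}
For $\phi = \cM f$, the last factor is at most $C(x+y+z)\leq CN/\sqrt r$, by~\eqref{eq:A1} and because $\nabla_p\cA^* = 0$. Since $y\leq N/\sqrt\gamma$ and $\sqrt{r\gamma} = \beta$, the right hand side of~\eqref{eq:form} is then at most $C\sup|\Sigma|\,N^2/\beta$. When $\delta\sup|\Sigma|\leq c\beta$ with~$c$ small, this term is absorbed in~\eqref{eq:coercive}. Thus, for all $f\in\mathscr C$,
\begin{equation}
\label{eq:final}
\langle\cL_\delta f,\cM f\rangle \leq -c\left(r\var_\nu(f)+\gamma\|f_1\|^2+\kappa\|f_2\|^2\right),
\qquad
\nu(\cL_\delta f) = \delta\langle h_\Sigma,f\rangle.
\end{equation}

\paragraph{Extension to the domain.} Consider first the diffusion obtained by removing the jumps, with generator~$\mathcal G$. Its drift and its diffusion coefficient $\sqrt2(\gamma\Id+\delta\Sigma)^{1/2}$ are smooth with bounded derivatives. Its transition semigroup therefore preserves~$\mathscr C$, with bounds locally uniform in time, and solves the backward Kolmogorov equation~\cite[Chapter~5]{Friedman75}. By~\eqref{eq:form} and $\delta\sup|\Sigma|\leq\gamma/2$, we have $\langle\mathcal Gf,f\rangle\leq\gamma\|f\|^2$ on~$\mathscr C$. The semigroup hence extends to a strongly continuous one on~$L^2(\nu)$, and the dense invariant subspace~$\mathscr C$ is a core for its generator. Adding the bounded operator $\kappa(\Pi_1-1)$ preserves both properties, and the expansion in the number of jumps identifies the resulting semigroup with that of the Markov process. Since all terms in~\eqref{eq:final} are continuous for the graph norm, \eqref{eq:final} holds on the domain of~$\cL_\delta$.

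\paragraph{Integration in time.} By density, we may take~$\varphi$ in this domain. The equality in~\eqref{eq:final} gives~\eqref{eq:mean}. The inequality shows that $\mathcal H(t) = \langle f(t),\cM f(t)\rangle$ satisfies, for a smaller constant~$c$,
\[
\frac{d}{dt}\left(\rme^{2crt}\mathcal H(t)\right) \leq -c\,\rme^{2crt}\left(\gamma\|f_1(t)\|^2+\kappa\|f_2(t)\|^2\right).
\]
In view of~\eqref{eq:coercive}, this proves the first bound in~\eqref{eq:hypo}, together with
\[
\int_0^\infty\rme^{2crt}\left(\gamma\|f_1(t)\|^2+\kappa\|f_2(t)\|^2\right)dt \leq C\|\varphi\|^2.
\]
The other two bounds follow from the Cauchy--Schwarz inequality in time and from $\sqrt{r\gamma} = \beta$. \qed

\end{document}
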